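# A Short Proof for Cascaded Geometric Flight Control: From a Squared Error Equation to Exponential Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lopez's position tracking theorem for cascaded geometric control. Consider a solution, defined for all future time, on which the attitude error decays exponentially and the desired attitude and thrust realize the linear position law. If the desired acceleration is bounded, then the position and velocity errors decay exponentially. The proof squares the translational error equation: the cross terms form the derivative of a Lyapunov function, and the squares absorb the coupling to the attitude loop. It works for all positive definite gains and needs no prior bound on the velocity error.

## I. Introduction

A vehicle with a body-fixed thrust axis must turn in order to steer its thrust. Cascaded geometric control handles this with two loops: a position law requests a force, and an attitude law aligns the vehicle with that force. The architecture goes back to Frazzoli et al. [1], and Lee et al. [2] proved exponential tracking results for a version of it. Recently, Lopez [3, Thm. 2 and Cor. 2] showed with sliding variables that a linear position law inherits exponential convergence from an exponentially convergent attitude loop, such as that of [4]. His argument uses Frobenius norm estimates, Dini derivatives, and two comparison lemmas. Its last step also assumes that the desired acceleration and the velocity error are bounded, although the velocity error is one of the quantities to be controlled.

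The standard way to avoid assuming a velocity bound is to treat the attitude error as a perturbation, as in the cascade analyses [5], [6] and the general theory in [7, Ch. 9]. For the present theorem, the shortest such argument we know has three stages. One constructs a quadratic Lyapunov function for the nominal position loop, bounds the coupling by the attitude error times an affine function of the state norm, and absorbs the resulting terms with gain-dependent estimates. Leomanni et al. [8] and Mirtaba and Cohen [9] obtain direct Lyapunov proofs by adding coupling terms to the attitude law, so their results concern different controllers.

The contribution of this paper is to replace those three stages with one identity. Since the thrust magnitude can be read off from the vehicle's actual acceleration, squaring the error equation produces both the Lyapunov function and the term that dominates the coupling. There is no Lyapunov equation to solve, no weight to tune, and no growth estimate to prove. Of the two boundedness assumptions in the proof in [3], we remove the one on the velocity error. We keep the one on the desired acceleration and show by example that it cannot simply be deleted. The sum-of-squares step is a time-domain form of Kalman's return-difference identity [10], which underlies the classical margins of optimal regulators [10], [11]. What we claim is only its use, together with the thrust magnitude relation, to prove this theorem.

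*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\hat e_1,\hat e_2,\hat e_3$ for the standard basis, and $[\omega]_\times$ for the matrix of $v\mapsto\omega\times v$. The symmetric positive definite $3\times3$ matrices form the set $\mathcal S^3_+$. Solutions are locally absolutely continuous and defined for all $t\ge0$, and relations involving derivatives hold almost everywhere.

## II. Preliminaries

We use the vehicle model of [3],

$$
\begin{aligned}
m\ddot r&=R\,T\,\hat e_3-mg,\\
\dot R&=R[\omega]_\times,\\
J\dot\omega&=-\omega\times J\omega+\tau .
\end{aligned}\tag{1}
$$

The state consists of the position $r$, the velocity $\dot r$, the attitude $R\in SO(3)$, and the body angular velocity $\omega$. The inputs are the scalar thrust $T$ and the torque $\tau$. The mass $m>0$, inertia $J\in\mathcal S^3_+$, and gravity vector $g$ are constant.

Given a desired attitude $R_d$, let $q_e=(q_e^\circ,\vec q_e)$ be a unit quaternion representing $R_e=R_d^\top R$. If $R_e$ is a rotation through the angle $\theta$, then $\|\vec q_e\|=|\sin(\theta/2)|$. Such a rotation moves a unit vector along a circle of radius at most one, and hence by a distance of at most $2|\sin(\theta/2)|$. The error in the thrust axis therefore satisfies

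$$
\delta:=\|(R-R_d)\hat e_3\|=\|(R_e-I)\hat e_3\|\le2\|\vec q_e\|.\tag{2}
$$

## III. Main Results

### A. Overview

We first check that the attitude controller of [3], [4] supplies the convergence that the position loop needs, under stated conditions on its switching. We then prove the main result, Theorem 2, and close with further consequences and limitations. Theorem 2 takes attitude convergence as a hypothesis, as in [3], so its proof uses only (1), (2), and Remark 1 below.

**Definition 1.** A signal $x$ *decays exponentially* if $\|x(t)\|\le Ce^{-pt}$ for all $t\ge0$ and some $C,p>0$. As in [3], a tracking loop is *exponentially convergent* along a solution if its tracking error decays exponentially. The constants may depend on the solution.

*Remark 1.* Let $v\ge0$ be locally absolutely continuous, and suppose $\dot v\le-\mu v+Ce^{-pt}$ for all large $t$, with $\mu,p>0$. Then $v$ decays exponentially. Indeed, for $0<\gamma<\min\{\mu,p\}$ the derivative of $e^{\gamma t}v$ is eventually at most the integrable function $Ce^{-(p-\gamma)t}$, so $e^{\gamma t}v$ is bounded.

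### B. Exponentially Convergent Attitude Control

In this subsection $R_d$ is twice continuously differentiable, with $\dot R_d=R_d[\omega_d]_\times$, and $q_e$ is chosen continuously. With $\omega_e=\omega-R_e^\top\omega_d$, the real part of the quaternion kinematics is

$$
\dot q_e^\circ=-\tfrac12\,\vec q_e^{\,\top}\omega_e.\tag{3}
$$

Let $\sigma=1$ when $q_e^\circ\ge0$ and $\sigma=-1$ otherwise. For $\lambda>0$, the sliding variable of [4] is

$$
s=\omega_e+2\lambda\sigma\vec q_e=:\omega-\omega_r.\tag{4}
$$

**Proposition 1.** *If $s$ decays exponentially, then so do $\vec q_e$ and $\omega_e$, whatever the initial attitude.*

*Proof.* Take the usual attitude potential $W=1-|q_e^\circ|$ (cf. [12]). It is locally Lipschitz, and $\|\vec q_e\|^2=W(2-W)$ lies between $W$ and $2W$. By (3), $\dot W=\frac12\sigma\vec q_e^{\,\top}\omega_e$ wherever $W$ is differentiable; if $q_e^\circ=0$ at such a time, both sides vanish. Squaring (4) gives

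$$
\|s\|^2=\|\omega_e\|^2+4\lambda^2\|\vec q_e\|^2+8\lambda\dot W.\tag{5}
$$

Thus $\dot W\le-\frac\lambda2W+\frac1{8\lambda}\|s\|^2$. Remark 1 gives exponential decay of $W$, hence of $\vec q_e$, and then of $\omega_e$ by (4). ∎

Call a discontinuity of $\sigma$ a *switch*. Between switches, the torque law of [3, Eq. (6)] is

$$
\tau=\omega\times J\omega+J\dot\omega_r-K_as,\qquad K_a\in\mathcal S^3_+.\tag{6}
$$

At an isolated switch we assign $\sigma$ and $s$ their right limits.

**Theorem 1.** *Along a solution of (1) and (6), the signals $s$, $\vec q_e$, and $\omega_e$ decay exponentially in each of the following cases:*

*(i) there are finitely many switches;*

*(ii) there are finitely many switches in each bounded interval, and $J^{-1}K_a+K_aJ^{-1}$ is positive definite.*

*Proof.* Between switches, $J\dot s=-K_as$. In case (i), after the last switch, $\frac{d}{dt}(s^\top Js)=-2s^\top K_as\le-c\,s^\top Js$ for some $c>0$.

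In case (ii), $\frac{d}{dt}\|s\|^2\le-c\|s\|^2$ between switches for some $c>0$. At a switch, $W$ takes its maximum value $1$, so $\dot W(t^+)\le0\le\dot W(t^-)$. Since $\omega_e$ and $\vec q_e$ are continuous, (5) shows that $\|s\|$ cannot jump upward.

In both cases $s$ decays exponentially, and Proposition 1 applies. ∎

*Remark 2.* The calculation in [3, Thm. 1] differentiates $s$ without accounting for its jumps, so case (i) contains the situation analyzed there. The gain condition in (ii) holds, for example, when $K_a$ is a positive multiple of $I$ or of $J$.

### C. Exponentially Convergent Cascaded Geometric Control

For a desired position $r_d$ and any $\alpha>0$, define the position error and its sliding variable by

$$
r_e=r-r_d,\qquad \mathfrak s=\dot r_e+\alpha r_e.\tag{7}
$$

Let $K\in\mathcal S^3_+$ be arbitrary, with smallest eigenvalue $\rho$. The next result is Theorem 2 of [3], together with the conclusion about $r_e$ in Corollary 2 of [3].

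**Theorem 2.** *Let $r_d$ be smooth with $\ddot r_d$ bounded. Suppose that, along a solution of (1), the attitude error $\vec q_e$ decays exponentially and $R_d\in SO(3)$ and $T$ satisfy*

$$
R_d\,T\,\hat e_3=m\,(\ddot r_d-\alpha\dot r_e+g-K\mathfrak s).\tag{8}
$$

*Then $\mathfrak s$, $\dot r_e$, and $r_e$ decay exponentially.*

*Proof.* Put $a=\ddot r_d+g$. The first line of (1) gives $|T|/m=\|\ddot r_e+a\|$, and subtracting (8) from that line gives

$$
\ddot r_e+\alpha\dot r_e+K\mathfrak s=\frac Tm\,(R-R_d)\hat e_3.\tag{9}
$$

Take the squared norm of both sides. The cross terms on the left add up to

$$
2\alpha\,\dot r_e^\top\ddot r_e+2\,\mathfrak s^\top K(\ddot r_e+\alpha\dot r_e)=\dot V,
\qquad\text{where}\quad V=\alpha\|\dot r_e\|^2+\mathfrak s^\top K\mathfrak s .
$$

Hence

$$
\dot V+\|\ddot r_e\|^2+\|\alpha\dot r_e\|^2+\|K\mathfrak s\|^2=\delta^2\,\|\ddot r_e+a\|^2.\tag{10}
$$

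The last two terms on the left total at least $\mu V$, where $\mu=\min\{\alpha,\rho\}$. The right side is at most $2\delta^2\|\ddot r_e\|^2+2\delta^2\|a\|^2$. By (2), $\delta$ decays exponentially, so for all large $t$ we have $2\delta^2\le1$ and therefore

$$
\dot V\le-\mu V+2\delta^2\|a\|^2.\tag{11}
$$

Since $a$ is bounded, $V$ decays exponentially by Remark 1. So do $\mathfrak s$, $\dot r_e$, and $r_e=(\mathfrak s-\dot r_e)/\alpha$. ∎

*Remark 3.* The proof needs only that $\delta\to0$ and that $\delta\|a\|$ decays exponentially. Errors in heading play no role, and $\ddot r_d$ may be allowed to grow polynomially. Some restriction on $\ddot r_d$ is necessary, however. In [3] it appears in the proof but not in the statement, and the Appendix shows that the statement is false without it.

**Corollary 1.** *Let $r_d$ be smooth with $\ddot r_d$ bounded. Consider a solution of (1) under (6) and (8), with $R_d$ twice continuously differentiable, that falls under either case of Theorem 1. Then $r_e$, $\dot r_e$, $\vec q_e$, and $\omega_e$ decay exponentially.*

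*Proof.* Theorem 1 supplies the attitude hypothesis of Theorem 2. ∎

### D. Further Guarantees & Limitations

The same calculation gives quantitative information, none of which is needed for the results above.

**Convergence Rate.** In the setting of Theorem 2, suppose $\delta=O(e^{-pt})$. The theorem and (8) show that $T$ is bounded, so (9) reads $\dot{\mathfrak s}+K\mathfrak s=O(e^{-pt})$. Variation of constants gives $\mathfrak s=O(e^{-\min\{\rho,p\}t})$ when $p\ne\rho$. By (7), $r_e$ then decays at every rate below $\min\{\alpha,\rho,p\}$.

**Large Attitude Errors.** The initial transient can be bounded as well. Let $L=\alpha+\|K\|$. Cauchy–Schwarz gives $\|\alpha\dot r_e+K\mathfrak s\|^2\le LV$, so (8) yields $T^2/m^2\le2\|a\|^2+2LV$. The right side of (10) equals $\delta^2T^2/m^2$. Thus, whatever the size of $\delta$,

$$
\dot V\le-(\mu-2L\delta^2)V+2\delta^2\|a\|^2 .
$$

Integrating,

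$$
V(t)\le e^{2L\int_0^t\delta^2}\Big(e^{-\mu t}V(0)+2\int_0^te^{-\mu(t-\xi)}\delta(\xi)^2\|a(\xi)\|^2\,d\xi\Big).
$$

This holds on any interval $[0,t]$ on which (1) and (8) hold. Since $\delta\le2$, the translational state cannot escape in finite time.

**Robustness.** Add a disturbance $d$ to $\ddot r$ in (1). The right side of (9) gains the term $d$, and now $|T|/m=\|\ddot r_e+a-d\|$. That side therefore has norm at most $\delta\|\ddot r_e\|+b$, where $b=\delta\|a\|+(1+\delta)\|d\|$. For $\delta<1$, Cauchy–Schwarz gives

$$
(\delta\|\ddot r_e\|+b)^2\le\|\ddot r_e\|^2+\frac{b^2}{1-\delta^2},
$$

and squaring as before yields

$$
\dot V\le-\mu V+\frac{b^2}{1-\delta^2}.
$$

If $\delta\le\bar\delta<1$ and $b\le\bar b$ for all time, the tube $V\le\bar b^2/\big(\mu(1-\bar\delta^2)\big)$ is invariant and exponentially attractive. The condition $\delta<1$ says that the actual and desired thrust axes are less than $60^\circ$ apart. It does not involve the gains, and it is the counterpart here of the $60^\circ$ phase margin in [10], [11].

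**Limitations.** As in [3], the existence of $R_d$ along the solution is a hypothesis. We do not prove that the requested force avoids zero or the singularities of a particular rule for choosing $R_d$. Theorem 1 and Corollary 1 make no claim about switching behavior outside the two stated cases. Theorem 2 has no such restriction and applies to any attitude controller that meets its hypothesis.

## IV. Concluding Remarks

For bounded desired acceleration, the passage from exponential attitude tracking to exponential position tracking under (8) reduces to the identity (10). The identity supplies the Lyapunov function, handles every choice of $\alpha>0$ and $K\in\mathcal S^3_+$, and makes a prior velocity bound unnecessary. A natural next question is whether a similar identity exists when the outer loop includes integral action or drag compensation.

## V. Appendix

**Proposition 2.** *Theorem 2 fails if $r_d$ is only assumed to be smooth, even when the attitude controller is (6).*

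*Proof.* Take $\alpha=1$ and $K=I$, and choose $r_d$ with

$$
\ddot r_d+g=\hat e_1+\sinh(\lambda t)\,\hat e_3 .
$$

Define $\theta(t)\in(0,\pi/2]$ by $\sin\theta=1/\cosh(\lambda t)$ and $\cos\theta=\tanh(\lambda t)$, so that $\dot\theta=-\lambda\sin\theta$. Let $R$ and $R_d$ be the rotations about $\hat e_2$ through $\theta$ and $-\theta$, respectively. Set $T=m\cosh(\lambda t)$ and $r=r_d+2\hat e_1$. Then $\dot r_e=0$, $\mathfrak s=2\hat e_1$, and

$$
\frac TmR\hat e_3=\hat e_1+\sinh(\lambda t)\hat e_3,\qquad
\frac TmR_d\hat e_3=-\hat e_1+\sinh(\lambda t)\hat e_3 .
$$

These are the first line of (1) and equation (8).

Moreover, $q_e=(\cos\theta,\hat e_2\sin\theta)$, $\sigma=1$, and $\omega_e=2\dot\theta\,\hat e_2=-2\lambda\vec q_e$. Hence $s\equiv0$, and (6) is exactly the torque that produces this motion. The attitude error satisfies $\|\vec q_e\|\le2e^{-\lambda t}$, yet $\mathfrak s$ is a nonzero constant. ∎

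## References

[1] E. Frazzoli, M. A. Dahleh, and E. Feron, "Trajectory tracking control design for autonomous helicopters using a backstepping algorithm," *American Control Conference*, 2000.

[2] T. Lee, M. Leok, and N. H. McClamroch, "Control of complex maneuvers for a quadrotor UAV using geometric methods on SE(3)," arXiv:1003.2005.

[3] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377, 2025.

[4] B. T. Lopez and J.-J. E. Slotine, "Sliding on manifolds: Geometric attitude control with quaternions," *IEEE International Conference on Robotics and Automation*, 2021.

[5] F. Kendoul, I. Fantoni, and R. Lozano, "Asymptotic stability of hierarchical inner-outer loop-based flight controllers," *IFAC World Congress*, 2008.

[6] D. Invernizzi, M. Lovera, and L. Zaccarian, "Integral ISS-based cascade stabilization for vectored-thrust UAVs," *IEEE Control Systems Letters*, vol. 4, no. 1, pp. 43–48, 2019.

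[7] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[8] M. Leomanni, A. Dionigi, F. Ferrante, P. Valigi, and G. Costante, "Almost global trajectory tracking for quadrotors using thrust direction control on $\mathcal S^2$," arXiv:2409.05702, 2024.

[9] M. Mirtaba and M. H. Cohen, "Vector field following for quadrotors via reduced attitude representations with applications to safety-critical control," arXiv:2610.06629, 2026.

[10] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, no. 1, pp. 51–60, 1964.

[11] M. G. Safonov and M. Athans, "Gain and phase margin for multiloop LQG regulators," *IEEE Transactions on Automatic Control*, vol. 22, no. 2, pp. 173–179, 1977.

[12] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Transactions on Automatic Control*, vol. 56, no. 11, pp. 2555–2566, 2011.
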